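# Limits of edge-wise funnel synchronization of heterogeneous agents with mismatched funnels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-wise funnel coupling synchronizes heterogeneous agents without global information and preserves their blended dynamics, provided that both ends of every edge use the same funnel. We determine how far this symmetry can be relaxed, for scalar outputs and a common odd, increasing coupling function. Let the two funnels of an edge differ by a factor of at most $1+\varepsilon$. A scalar recursion gives a critical value of the heterogeneity $\Delta$ of the $N$ vector fields. Above it, there is a path on which every solution reaches the funnel boundary in finite time. Below it, solutions with nearly equal initial velocities stay inside on every connected graph. This holds for geometrically convex coupling functions, bounded Lipschitz agents, and narrow, slowly varying funnels of comparable widths. For the coupling function $r/(1-|r|)$, the critical mismatch is asymptotically $2\pi^2/(\Delta N^2)$. Optimizing the coupling function for the same class of networks, started from equal outputs, gives two different limits. A mismatch $\varepsilon_N$ can be tolerated for all large $N$ if and only if $N\varepsilon_N\to0$. When $N\varepsilon_N$ is nonincreasing, the bias in the blended dynamics can be made to vanish as $N\to\infty$ if and only if $\sum_N\varepsilon_N<\infty$.

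## 1 Introduction

Strong diffusive coupling makes heterogeneous agents follow the average of their vector fields, the *blended dynamics*, when this average is suitably stable [2]. Lee, Berger, Trenn, and Shim [1] showed that no knowledge of the network is needed for this. Their *edge-wise funnel coupling* applies a funnel controller [3] to the output difference on each edge. One fixed coupling function then keeps all differences inside their funnels on every connected undirected graph. In contrast to the node-wise law of [4], the coupling terms also cancel in the average.

Both conclusions rest on the assumption that the two ends of an edge use exactly the same funnel. In the implementations suggested in [1], an agent may measure the output difference with its own sensor, and the funnel is fixed by a handshake. A sensor gain error, or a disagreement about the time of the handshake, makes the two funnels differ by a factor of up to $1+\varepsilon$. We call $\varepsilon$ the *mismatch* and ask how large it may be.

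We treat scalar outputs and a common odd, increasing coupling function $\mu$. The positive statements in the first three items below concern *regular* networks, which have bounded Lipschitz agents and narrow, slowly varying funnels of comparable widths.

- There is a critical heterogeneity $\Delta_N^*(\varepsilon)$. Above it, every solution on a suitable path reaches the funnel boundary in finite time. Below it, for geometrically convex $\mu$, solutions with nearly equal initial velocities are global on every connected graph (Theorem 1). For the choice $\mu(r)=r/(1-|r|)$ of [1], the transition is at $\varepsilon\sim2\pi^2/(\Delta N^2)$.

- With equal initial outputs, some coupling function tolerates the mismatch $\varepsilon_N$ for all large $N$ if and only if $N\varepsilon_N\to0$ (Theorem 2). Thus any fixed mismatch makes knowledge of the network size necessary again.

- If $\sum_N\varepsilon_N=\infty$, then for every coupling function an arbitrarily small fraction of the agents can dictate the emergent behavior. If the series converges and $N\varepsilon_N$ is nonincreasing, a suitable coupling function makes the bias vanish as $N\to\infty$, for equal initial outputs (Theorem 4).

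- For $\mu(r)=r/(1-|r|)$ and a common nominal funnel, we give an explicit safe mismatch that needs neither narrow funnels nor regularity in time. In the worst case it is optimal up to a logarithmic factor (Theorem 3).

Section 2 treats the funnel objective and Section 3 the emergent behavior. Section 4 applies the results to sensor and handshake errors, and Section 5 concludes. The longer proofs are in the Appendix.

To our knowledge, no tolerance bound for this law was known; the recent higher-order formation controller [5] also uses symmetric funnels. The closest work concerns mismatch in formation control. Mou et al. [6] showed that mismatched distances make rigid formations rotate. Garcia de Marina [7] computed the drift that scale errors cause under linear coupling, and [8] studies imperfect sensing in consensus networks. Exponential amplification along asymmetric linear chains is known from [9], and other fragilities that grow with the network size from [10]. Here the barrier makes the amplification infinite after finitely many edges. Our main tool is a lemma showing that the path is the worst graph for this effect. It sorts the agents and sums over cuts, a device familiar from cut-balanced consensus [11].

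## 2 Edge-wise funnel coupling law with mismatch

Consider $N\ge3$ agents with scalar outputs $y_i$ and possibly absent internal states $z_i$,

$$\dot y_i=F_i(t,y_i,z_i)+u_i,\qquad \dot z_i=Z_i(t,z_i,y_i),\qquad t\ge0,\tag{1}$$

coupled to their neighbors $j\in\mathcal N_i$ by

$$u_i=\sum_{j\in\mathcal N_i}\mu(r_{ij}),\qquad r_{ij}:=\frac{y_j-y_i}{\psi_{ij}(t)}.\tag{2}$$

This is the closed loop of [1] with one output component and a single coupling function, after the known input gain has been cancelled. A state is *inside the funnels* if all $|r_{ij}|<1$. For a vector $v$ we write $\operatorname{osc}v:=\max_iv_i-\min_iv_i$.

**Assumption 1 (Open loop dynamics).** The functions $F_i$ and $Z_i$ are bounded, measurable in $t$, and locally Lipschitz in the state, uniformly in $t$. At all states inside the funnels, $\operatorname{osc}(F_1,\dots,F_N)\le\Delta$. We call $\Delta$ the *heterogeneity*.

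**Assumption 2 (Communication graph).** The graph is undirected and connected. Its diameter is $d_{\mathcal G}$.

**Assumption 3 (Design functions).**

- The performance functions $\psi_{ij}$ are positive, bounded, and $C^1$ with bounded derivatives. They satisfy $\psi_{ij}\le\gamma\psi_{ji}$, where $\gamma:=1+\varepsilon$ and $\varepsilon>0$.
- The coupling function $\mu:(-1,1)\to\mathbb R$ is odd and $C^1$, with $\mu'>0$ and $\mu(r)\to\infty$ as $r\to1$.

These assumptions are in force throughout. We call $\mu$ *geometrically convex* if $r\mu'(r)/\mu(r)$ is nondecreasing on $(0,1)$. This holds whenever $\mu$ is given on $(0,1)$ by a power series with nonnegative coefficients. It therefore holds for the functions $r/(1-|r|)$ and $\tan(\pi r/2)$ used in [1].

Each initial state inside the funnels has a unique maximal solution on an interval $[0,\omega)$. An agent with the largest output has $u_i\le0$, and one with the smallest output has $u_i\ge0$. Hence the state is bounded on bounded intervals, and there are two possibilities. Either $\omega=\infty$, and the solution *achieves the funnel objective*, or $\omega<\infty$ and $\max|r_{ij}|\to1$, and it *reaches the funnel boundary*. For $\varepsilon=0$, [1, Thm. 1] shows that the first always occurs, whatever $N$ and $\Delta$ are.

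If one end of an edge feels a pull of size $q$, the other end feels a pull of size at most

$$A(q):=\mu\big(\gamma\mu^{-1}(q)\big),\qquad 0\le q<q^*:=\mu(1/\gamma).$$

Put $A(q):=\infty$ for $q\in[q^*,\infty]$. For $U\ge0$ define

$$p_0(U):=0,\qquad p_k(U):=U+A\big(p_{k-1}(U)\big).\tag{3}$$

This is the pull on the $k$-th agent of a chain in which each agent needs the input $U$ and each edge amplifies as much as possible.

We have $p_1(U)=U$. If $p_k$ increases continuously from $0$ to $q^*$ on $[0,U_k]$, then $p_{k+1}$ increases continuously from $0$ to $\infty$ on $[0,U_k)$. Hence there are unique numbers $q^*=U_1>U_2>\dots>0$ with $p_k(U_k)=q^*$. Two chains pulling one agent in opposite directions lead to the *critical heterogeneity*

$$\Delta_N^*=\Delta_N^*(\varepsilon):=\min_{1\le k\le N-2}\big(U_k+U_{N-1-k}\big).\tag{4}$$

We call a network *$(\ell,\eta)$-regular* if

- $|F_i|\le\ell$, $\|Z_i\|\le\ell$, and $F_i$ is $\ell$-Lipschitz in each of $t$, $y_i$, $z_i$;
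- $\psi_{ij}\le\eta$, $|\dot\psi_{ij}|\le\eta$, and the ratio of any two performance functions is at most $\ell$.

**Theorem 1 (Critical heterogeneity).** *Fix $\mu$, $N$, and $\varepsilon$.*

*(i) Let $\Delta>\Delta_N^*$. On the path with $N$ nodes there are constant vector fields $F_i$ of heterogeneity $\Delta$ and constants $c_{ij}\in\{1,\gamma\}$ with the following property. If $\psi_{ij}=c_{ij}\psi$ with $\psi$ nonincreasing, then every solution reaches the funnel boundary, and*

$$\omega\le\frac{2(N-1)\psi(0)}{\Delta-\Delta_N^*}.$$

*(ii) Let $\Delta<\Delta_N^*$ and let $\mu$ be geometrically convex. Choose $\Delta_0>0$ and $D$ with $\Delta+\Delta_0<D<\Delta_N^*$. For every $\ell$ there is $\eta>0$ such that, in every $(\ell,\eta)$-regular network, each solution with $\operatorname{osc}\dot y(0)\le\Delta_0$ achieves the funnel objective, with $\operatorname{osc}u\le D$ and $|u_i|\le D$ at all times. The set of these initial states has nonempty interior.*

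The proof is in Appendix B. Equal initial outputs give $\operatorname{osc}\dot y(0)\le\Delta$, so part (ii) covers them when $2\Delta<\Delta_N^*$. The next lemma, proved in Appendix C, estimates the threshold.

**Lemma 1.** *(a) If $N\ge5$ and $n:=\lfloor(N-1)/4\rfloor$, then $\Delta_N^*\le\frac2n\mu(\gamma^{-n})$.*

*(b) If $\mu$ is geometrically convex, then $\Delta_N^*\ge\frac2N\mu(\gamma^{-N})$. Moreover, $p_k(U)\le\mu\big(\gamma^{k-1}\mu^{-1}(kU)\big)$ whenever $k\ge1$ and $\gamma^{k-1}\mu^{-1}(kU)<1$.*

*(c) If $\mu(r)=r/(1-|r|)$, then $\gamma^{-k}V_k\le U_k\le V_k$ with $V_k:=\frac4\varepsilon\sin^2\frac{\pi}{4k+2}$, and*

$$\frac{8}{\varepsilon}\gamma^{-N}\sin^2\frac{\pi}{2N}\le\Delta_N^*\le\frac8\varepsilon\sin^2\frac{\pi}{2N-2}.$$

*In particular, $\Delta_N^*(c/N^2)\to2\pi^2/c$ as $N\to\infty$, for every $c>0$.*

**Remark 1 (Choice of the barrier).** The tolerance depends strongly on $\mu$. For $\mu(r)=\ln\frac{1+r}{1-r}$, part (a) gives $\Delta_N^*\le\frac2n\ln\big(1+\frac2{n\varepsilon}\big)$, so an exponentially small mismatch suffices for failure. Multiplying $\mu$ by a gain multiplies $\Delta_N^*$ by the same gain. By part (a), the gain needed for fixed $\varepsilon$ and $\Delta>0$ grows at least exponentially in $N$.

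We now ask for the best tolerance that one coupling function can have on networks of all sizes. Let $(\varepsilon_N)_{N\ge3}$ be a positive sequence and $\gamma_N:=1+\varepsilon_N$. Appendix D constructs the following functions.

**Lemma 2.** *(a) If $N\varepsilon_N\to0$, there is a geometrically convex $\mu$ with $\mu(\gamma_N^{-N})>N^2$ for all large $N$.*

*(b) If $N\varepsilon_N$ is nonincreasing and $\sum_N\varepsilon_N<\infty$, there is a geometrically convex $\mu$ such that, for any $D,\kappa>0$ and all large $N$,*

$$\gamma_N^N\mu^{-1}(ND)\le\mu^{-1}(e^\kappa ND).$$

Say that $\mu$ *tolerates* $(N,\varepsilon,\Delta)$ if for every $\ell$ there is $\eta>0$ such that, in every $(\ell,\eta)$-regular network with these parameters, all solutions with equal initial outputs achieve the funnel objective.

**Theorem 2 (Best possible tolerance).** *(i) If $N\varepsilon_N\to0$, there is a coupling function which, for every $\Delta>0$, tolerates $(N,\varepsilon_N,\Delta)$ for all large $N$.*

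*(ii) Otherwise, for every coupling function and every $\Delta>0$, there are infinitely many $N$ for which $(N,\varepsilon_N,\Delta)$ is not tolerated.*

**Proof.** (i) Lemmas 2(a) and 1(b) give $\Delta_N^*>2N$ for large $N$. Apply Theorem 1(ii) with $\Delta_0=\Delta$.

(ii) With $n$ as in Lemma 1(a), there is $c>0$ such that $\gamma_N^n\ge1+n\varepsilon_N\ge1+c$ along a subsequence. Along it, $\Delta_N^*\le\frac2n\mu\big(\frac1{1+c}\big)\to0$. The network of Theorem 1(i) with $\psi\equiv\eta/\gamma_N$ is $(\ell,\eta)$-regular for $\ell=\max\{\Delta,\gamma_N\}$ and every $\eta>0$. □

**Remark 2 (Other coupling laws).** A fixed mismatch also defeats many laws with memory. Suppose that $u_i$ is a causal function of the signals $r_{ij}$ which is odd, symmetric in the neighbors, and the same for all agents of equal degree in all networks. For an agent with one neighbor, suppose also that $u_i\to0$ uniformly on a bounded interval whenever $r_{ij}$ does.

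Fix $\varepsilon,\Delta>0$ and take a path with $N=2n+1$ nodes. Give each edge the width $1$ at the end nearer the center and the width $\gamma$ at the other end. With $T:=4\gamma/(\varepsilon\Delta)$, prescribe on $[0,T)$

$$y_{n+1}=0,\qquad y_{k+1}-y_k=\gamma^{k-n}\,t/T,\qquad y_{N+1-k}=-y_k\qquad(1\le k\le n).$$

Then $|\dot y_i|\le\Delta/4$. Every interior agent sees two opposite signals, so its input is zero. The end agents see signals of size at most $\gamma^{-n}$, so their inputs are at most $\Delta/4$ in size for large $n$. With $F_i(t):=\dot y_i(t)-u_i(t)$, this motion is a solution of heterogeneity at most $\Delta$ that reaches the funnel boundary at time $T$. Hiding a growing difference in local measurement uncertainty is an idea known from clock synchronization [12].

The next result covers measurable disturbances and funnels of any width and speed. Its proof is in Appendix E.

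**Theorem 3 (Explicit safe mismatch).** *Let $\mu(r)=r/(1-|r|)$ and $\psi\le\psi_{ij}\le\gamma\psi$, where $\psi$ is a $C^1$ function with $|\dot\psi|\le\theta$. Suppose that $|y_j(0)-y_i(0)|<\psi(0)$ on all edges. Put*

$$\bar u_i:=\sum_{j\in\mathcal N_i}\mu\Big(\frac{y_j-y_i}{\psi}\Big),\qquad b:=\max\Big\{1,\ \Delta+\theta d_{\mathcal G},\ \max_i|\bar u_i(0)|\Big\}.$$

*If*

$$\varepsilon\le\frac1{10\,bN^2\ln(bN)},\tag{5}$$

*then the solution achieves the funnel objective, and $|u_i|\le2bN\sqrt{\ln(bN)}$ at all times.*

For constant $\psi$, equal initial outputs, and $\Delta\ge1$, we have $b=\Delta$. Theorem 1(i) and Lemma 1(c) then give a failing network for every $\varepsilon>2\pi^2/(b(N-1)^2)$. So (5) cannot be improved by more than a factor of order $\ln(bN)$.

## 3 Blended dynamics under mismatch

Let $s:=\frac1N\sum_iy_i$ and $e_i:=y_i-s$. Then

$$\dot s=\frac1N\sum_{i=1}^NF_i(t,s+e_i,z_i)+\beta,\qquad\beta:=\frac1N\sum_{i=1}^Nu_i.\tag{6}$$

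For symmetric funnels the *bias* $\beta$ is zero, and (6) with the internal dynamics is the perturbed blended dynamics of [1]. Narrow funnels make the $e_i$ small, but they need not make $\beta$ small. Controlling $\beta$ requires a strictly smaller mismatch than staying inside the funnels.

**Theorem 4 (Emergent behavior).** *(i) Let $\sum_N\varepsilon_N<\infty$, with $N\varepsilon_N$ nonincreasing. There is a coupling function such that, for any $\Delta,\alpha>0$, the following holds for all large $N$. For every $\ell$ there is $\eta>0$ such that, in every $(\ell,\eta)$-regular network with parameters $(N,\varepsilon_N,\Delta)$, all solutions with equal initial outputs achieve the funnel objective and satisfy $|\beta|\le\alpha$ at all times.*

*(ii) Let $\sum_N\varepsilon_N=\infty$, let $\mu$ be any coupling function, and let $0<\alpha<1/3$. For infinitely many $N$ there are $f_1,\dots,f_N\in\{0,1\}$ with mean $\bar f\ge1-2\alpha$ and the following property. Consider the path with*

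$$F_i=f_i-y_i,\qquad\psi_{k,k+1}=\gamma_N\psi,\qquad\psi_{k+1,k}=\psi,$$

*where $\psi$ is any performance function that decreases to zero. Every solution with initial outputs in $[0,1]$ achieves the funnel objective, but $\limsup_{t\to\infty}y_i(t)\le\alpha$ for all $i$.*

In (ii) the outputs stay in $[0,1]$, so the $F_i$ can be cut off to satisfy Assumption 1 with $\Delta=2$. The blended dynamics $\dot{\hat s}=\bar f-\hat s$ converges to $\bar f\ge1-2\alpha$, while the network ends up near the value $0$ of the minority. By (6), $\limsup_{t\to\infty}|\beta|\ge1-3\alpha$. For example, the mismatch $\varepsilon_N=1/(N\ln N)$ can be tolerated, but no coupling function makes its bias vanish.

**Proof.** (i) Take $\mu$ from Lemma 2(b), put $D:=3\Delta$, and choose $\kappa>0$ with $(e^\kappa-1)D\le\alpha$. For large $N$ we have $\gamma_N^N\mu^{-1}(ND)\le\mu^{-1}(e^\kappa ND)<1$. Lemma 1(b) then gives $D<\Delta_N^*$ and $p_N(D)\le e^\kappa ND$. Theorem 1(ii) with $\Delta_0=\Delta$ yields the funnel objective and $\operatorname{osc}u\le D$. By Lemma A.1, $|\beta|\le p_N(D)/N-D\le\alpha$.

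(ii) *Choice of $N$.* Put $n:=\lfloor\alpha N\rfloor$. We claim that

$$\gamma_N^n\mu^{-1}(\alpha n)\ge\mu^{-1}(N)\tag{7}$$

for infinitely many $N$. The function $\varphi:=(\ln\mu^{-1})'$ is positive and, since $\mu^{-1}<1$, integrable on $[1,\infty)$. Suppose that (7) fails for all large $N$, and let $a:=\alpha^2/2$. Since $n\ge\alpha N/2$ for large $N$,

$$\frac\alpha2\ln\gamma_N\le\frac1N\int_{aN}^N\varphi(q)\,dq.$$

For $q\ge1$, the sum of $1/N$ over $q\le N\le q/a$ is at most $1+\ln(1/a)$. Summing over $N$ and exchanging sum and integral gives $\sum_N\ln\gamma_N<\infty$. This contradicts $\sum_N\varepsilon_N=\infty$.

Fix $N$ satisfying (7), write $\gamma=\gamma_N$, and let $f_k=0$ for $k\le2n$ and $f_k=1$ otherwise.

*Funnel objective.* Put $x_k:=(y_{k+1}-y_k)/\psi$ for $1\le k<N$, and $x_0=x_N:=0$. Then $u_k=\mu(x_k/\gamma)-\mu(x_{k-1})$, and $|\mu(x_k/\gamma)|\le q^*$. Hence

$$\psi\dot x_k=-\mu(x_k)+\mu(x_{k-1})+\text{a bounded term}.$$

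By induction on $k$, each $|x_k|$ stays bounded away from $1$. So the solution is global.

*Limit.* Define

$$R_k:=\begin{cases}\mu^{-1}(\alpha k),&0\le k\le n,\\ \min\{\gamma^{k-n}R_n,\ \mu^{-1}(N)\},&n<k\le2n,\\ \mu^{-1}(N-k),&2n<k\le N.\end{cases}$$

By (7), $\mu(R_{2n})=N$. The quantity $\mu(R_k/\gamma)-\mu(R_{k-1})$ is at most $\alpha$, $0$, and $-1$ in the three ranges, respectively. It is therefore at most $\alpha-f_k$ for $1\le k\le N$. Let $W$ be the function of Lemma A.3, case (b). Almost everywhere, with $k$ a maximizing index,

$$\dot W\le\alpha-y_k\le\alpha-W+N\psi.$$

Thus $\limsup_{t\to\infty} W\le\alpha$, and $y_i\le W$ for all $i$. □

## 4 An example

Consider a platoon, that is, a path, with $\mu(r)=r/(1-|r|)$. On each edge, let the agent farther from the center use $\gamma\psi$ and the other agent use $\psi$. With $\gamma=1$, both networks below achieve the funnel objective by [1, Thm. 1].

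*Sensor error.* Take $N=101$, a mismatch of $0.1\%$, and a nonincreasing $\psi$. Let $F_i=-1$ for the first fifty agents, $F_{51}=0$, and $F_i=1$ for the last fifty. Lemma 1(c) gives $U_{50}\le4000\sin^2(\pi/202)<0.97$. By the proof of Theorem 1(i), every solution reaches the funnel boundary before time $3400\,\psi(0)$.

*Handshake error.* Even identical agents can fail. Let $F_i=0$ and $N=8K+1$, with $y_k(0)=(k-4K-1)/2$. Use the exponential funnel $\psi(t)=e^{-t}$, which has the form proposed in [1, Rem. 3]. If the outer agent of each edge records the handshake later by $\delta$, it uses $e^{-(t-\delta)}$. Thus $\varepsilon=e^\delta-1\ge\delta$.

By symmetry and uniqueness, the central output $y_{4K+1}$ is identically zero. Apply Lemma A.3 with the critical profile to the first $K+1$ agents. Then $\dot W\le U_K$. Also $W(0)\le-K$, since $S_k\le K+1-k$. As long as the solution exists,

$$-3Ke^{-t}\le y_{K+1}(t)\le W(t)\le-K+U_Kt.$$

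If $\delta\ge\pi^2/K^3$, Lemma 1(c) gives $U_K\le\pi^2/(4\varepsilon K^2)\le K/4$. The displayed inequality is then false at $t=2$, so the solution reaches the funnel boundary by that time. For $N=801$, an offset of $10^{-5}$ suffices.

Conversely, Theorem 3 applies with $b=N-1$. It shows that the solution is global if $e^\delta-1\le1/(20N^3\ln N)$. The handshake accuracy needed in this example is therefore of order $N^{-3}$, up to a logarithmic factor.

## 5 Conclusion

The independence of edge-wise funnel coupling from the network size relies on exact symmetry. For regular networks and increasing coupling functions, the largest tolerable mismatch is characterized by $N\varepsilon_N\to0$. For nonincreasing $N\varepsilon_N$, a vanishing bias is characterized by $\sum_N\varepsilon_N<\infty$. These are worst-case statements over the placement of the errors, and they concern agents that evaluate their coupling terms separately.

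Two gaps remain. For equal initial outputs, Theorem 1 locates the critical heterogeneity only between $\Delta_N^*/2$ and $\Delta_N^*$. We also do not know whether the logarithm in Theorem 3 is needed.

## References

[1] J. G. Lee, T. Berger, S. Trenn, and H. Shim, "Edge-wise funnel output synchronization of heterogeneous agents with relative degree one," arXiv:2110.05330.

[2] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, 108952, 2020.

[3] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[4] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," *Automatica*, vol. 141, 110276, 2022.

[5] J. Schaa, M. Charitidou, D. V. Dimarogonas, and T. Berger, "Distance-based formation control with prescribed performance for higher-order multi-agent systems," arXiv:2608.12896.

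[6] S. Mou, A. S. Morse, M. A. Belabbas, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," arXiv:1503.00812.

[7] H. Garcia de Marina, "Maneuvering and robustness issues in undirected displacement-consensus-based formation control," arXiv:2008.03544.

[8] Y. Xu, E. Morella Violeta, and H. Garcia de Marina, "Shifted interaction functions: A unified framework for imperfect actuation and sensing in consensus networks," arXiv:2611.10582.

[9] F. M. Tangerman, J. J. P. Veerman, and B. D. Stošić, "Asymmetric decentralized flocks," *IEEE Trans. Autom. Control*, vol. 57, no. 11, 2012.

[10] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[11] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, no. 1, 2013.

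[12] R. Fan and N. Lynch, "Gradient clock synchronization," *Distributed Computing*, vol. 18, no. 4, 2006.

[13] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. 43rd IEEE Conf. Decis. Control*, 2004.

[14] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[15] F. John and L. Nirenberg, "On functions of bounded mean oscillation," *Comm. Pure Appl. Math.*, vol. 14, pp. 415–426, 1961.

## A Graph theoretical lemmas

Let $\mu$ be geometrically convex, and put $E(r):=r\mu'(r)/\mu(r)$. For $q=\mu(r)\in(0,q^*)$,

$$\ln\frac{A(q)}q=\int_1^\gamma E(\sigma r)\,\frac{d\sigma}\sigma.$$

So $A(q)/q$ is at least $1$ and nondecreasing. It follows that, with values in $[0,\infty]$,

$$A(q)+q'\le A(q)+A(q')\le A(q+q')\qquad(q,q'\ge0).\tag{A.1}$$

In the first two lemmas, time is frozen.

**Lemma A.1.** *Let $\mu$ be geometrically convex and $0<D<\Delta_N^*$. There is $\rho<1$, depending only on $\mu,N,\varepsilon,D$, such that every state inside the funnels with $\operatorname{osc}u\le D$ satisfies*

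$$|r_{ij}|\le\rho,\qquad|u_i|\le D,\qquad\Big|\sum_iu_i\Big|\le p_N(D)-ND.$$

**Proof.** Relabel the agents so that $y_1\le\dots\le y_N$. Since $u_1\ge0\ge u_N$, the numbers $D_+:=\max_iu_i$ and $D_-:=-\min_iu_i$ are nonnegative. Their sum is at most $D$, so $|u_i|\le D$.

Let $w_{ij}:=\mu(|r_{ij}|)$ for neighbors and $w_{ij}:=0$ otherwise. Assumption 3 gives $w_{ji}\le A(w_{ij})$. Define

$$P_k:=\sum_{i\le k<j}w_{ij},\qquad X_k:=\sum_{i<k}w_{ik},\qquad Y_k:=\sum_{i<k}w_{ki},\qquad Y_k':=\sum_{j>k}w_{kj}.$$

Then $P_0=P_N=0$, $X_k\le P_{k-1}$, and $u_k=Y_k'-Y_k$. By (A.1), $Y_k\le A(X_k)$ and

$$P_k=u_k+Y_k+(P_{k-1}-X_k)\le D_++A(P_{k-1}).\tag{A.2}$$

By induction $P_k\le p_k(D_+)$, and hence $Y_k\le A(p_{k-1}(D_+))$. Replacing $y$ by $-y$ gives $Y_k'\le A(p_{N-k}(D_-))$.

Put $\sigma:=D/\Delta_N^*<1$ and $C:=\max_{1\le l\le N-2}A(p_l(\sigma U_l))<\infty$. For $2\le k\le N-1$, (4) gives $D_++D_-\le\sigma(U_{k-1}+U_{N-k})$. Thus $D_+\le\sigma U_{k-1}$ or $D_-\le\sigma U_{N-k}$, and so $\min\{Y_k,Y_k'\}\le C$. For $k=1$ and $k=N$ this minimum is zero. Since $|Y_k'-Y_k|\le D$, every $w_{kj}$ is at most $C+D$. Take $\rho:=\mu^{-1}(C+D)$.

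For the last bound we may assume $p_N(D)<\infty$. Sum the equality in (A.2), and use (A.1) with $X_k\le p_{k-1}(D)$:

$$-\sum_ku_k=\sum_k(Y_k-X_k)\le\sum_{k=1}^N\big(A(p_{k-1}(D))-p_{k-1}(D)\big)=p_N(D)-ND.$$

Replacing $y$ by $-y$ gives the other sign. □

Let $\mathbf 1$ be the all-ones vector and $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$.

**Lemma A.2.** *Let $\mu$ be geometrically convex. For every $f\in\mathbb R^N$ with $\operatorname{osc}f<\Delta_N^*$, there is $y\in\mathbf 1^\perp$ inside the funnels with $\operatorname{osc}(f+u(y))=0$.*

**Proof.** The points of $\mathbf 1^\perp$ inside the funnels form a bounded open set $\Omega\subseteq\mathbf 1^\perp$. The derivative of $\Pi u:\Omega\to\mathbf 1^\perp$ is $-\Pi\mathcal L$, where $(\mathcal L\xi)_i=\sum_{j\in\mathcal N_i}a_{ij}(\xi_i-\xi_j)$ with all $a_{ij}>0$.

If $\mathcal L\xi=c\mathbf 1$, then evaluating at a largest and a smallest entry of $\xi$ gives $c=0$. Connectivity then forces $\xi$ to be constant. So the derivative is invertible on $\mathbf 1^\perp$, and the image of $\Pi u$ is open.

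By Lemma A.1, the image meets the convex set $\{g\in\mathbf 1^\perp:\operatorname{osc}g<\Delta_N^*\}$ in a relatively closed subset. It contains $0$, so it contains this whole set, including $-\Pi f$. □

The last lemma does not need geometric convexity.

**Lemma A.3.** *On the path $1,\dots,N$, let $\psi_{k,k+1}=\gamma\psi$ and $\psi_{k+1,k}=\psi$ for $1\le k\le K$, with $\psi$ nonincreasing. Let $R_0=0$ and $R_1,\dots,R_{K-1}\in[0,1)$. Suppose that either*

*(a) $R_K=1$, or*

*(b) $K=N-1$, $R_K\in[0,1)$, and $R_N=0$.*

*Along a solution, put $S_k:=\sum_{l=k}^KR_l$ and $W:=\max_{1\le k\le K+1}(y_k+\psi S_k)$. For almost all $t$, every maximizing index $k$ satisfies*

$$\dot W\le F_k+\mu(R_k/\gamma)-\mu(R_{k-1}),$$

*and $k\le K$ in case (a). For the critical profile $R_k:=\gamma\mu^{-1}(p_k(U_K))$, case (a) holds and $\dot W\le F_k+U_K$.*

**Proof.** At a maximizing index,

$$y_{k+1}-y_k\le\psi R_k\quad\text{if }k\le K,\qquad y_k-y_{k-1}\ge\psi R_{k-1}\quad\text{if }k\ge2.$$

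In case (a), the second inequality excludes $k=K+1$, because the state is inside the funnels. Monotonicity of $\mu$ now gives $u_k\le\mu(R_k/\gamma)-\mu(R_{k-1})$ in both cases. The function $W$ is locally absolutely continuous, and $\dot W=\dot y_k+\dot\psi S_k\le F_k+u_k$ almost everywhere. The last statement follows from (3) and $p_K(U_K)=\mu(1/\gamma)$. □

## B Proof of Theorem 1

(i) Take any $k,l\ge1$ with $k+l=N-1$ and $2\delta:=\Delta-U_k-U_l>0$. On each edge, give the width $\psi$ to the end nearer agent $k+1$ and the width $\gamma\psi$ to the other end. Set

$$F_i=-U_k-\delta\quad(i\le k),\qquad F_{k+1}=0,\qquad F_i=U_l+\delta\quad(i\ge k+2).$$

The heterogeneity is $\Delta$. Lemma A.3 with $K=k$ and the critical profile gives a function $W$ with

$$W\ge y_{k+1},\qquad\dot W\le-\delta,\qquad W(0)\le y_{k+1}(0)+2k\psi(0).$$

Apply the same lemma to $-y$ on the reversed path, with $K=l$. This gives $\tilde W$ with

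$$\tilde W\ge-y_{k+1},\qquad\dot{\tilde W}\le-\delta,\qquad\tilde W(0)\le-y_{k+1}(0)+2l\psi(0).$$

Hence $0\le W+\tilde W\le2(N-1)\psi(0)-2\delta t$ on $[0,\omega)$. Choosing $k$ as a minimizer in (4) proves the claim.

(ii) Initially $\operatorname{osc}u\le\Delta_0+\Delta<D$. Let $[0,T)$ be the largest interval on which the solution exists and $\operatorname{osc}u<D$. On this interval, Lemma A.1 gives $|r_{ij}|\le\rho$ and $|u_i|\le D$. So $f_i(t):=F_i(t,y_i(t),z_i(t))$ is Lipschitz with constant $\ell(1+2\ell+D)$.

Let $\psi:=\min\psi_{ij}$, and introduce the time $\tau:=\int_0^t dt'/\psi(t')$. The velocities $v_i:=\dot y_i=f_i+u_i$ satisfy, almost everywhere,

$$\frac{dv_i}{d\tau}=\sum_{j\in\mathcal N_i}a_{ij}(v_j-v_i)+d_i,$$

where

$$a_{ij}:=\mu'(r_{ij})\frac{\psi}{\psi_{ij}},\qquad d_i:=\psi\dot f_i-\sum_{j\in\mathcal N_i}a_{ij}r_{ij}\dot\psi_{ij}.$$

The weights lie between $\underline a:=\ell^{-1}\min_{|r|\le\rho}\mu'(r)>0$ and $\bar a:=\max_{|r|\le\rho}\mu'(r)$. Moreover $|d_i|\le C\eta$, with $C:=\ell(1+2\ell+D)+N\bar a$.

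We use the standard contraction argument for consensus systems [13]. The transition matrices of the homogeneous equation are stochastic. Over a $\tau$-interval of length one they dominate $e^{-N\bar a}\exp(\underline a\mathcal A)$ entrywise, where $\mathcal A$ is the adjacency matrix. There are finitely many connected graphs on $N$ nodes, so all entries are at least some $\chi>0$ that depends only on $N,\underline a,\bar a$. Such a matrix reduces the oscillation by the factor $1-\chi$. Variation of constants gives

$$\operatorname{osc}v\le\Delta_0+2C\eta/\chi\qquad\text{on }[0,T).$$

Choose $\eta$ with $\Delta+\Delta_0+2C\eta/\chi<D$. Then $\operatorname{osc}u$ stays below $D$ by a fixed margin, while $|r_{ij}|\le\rho$. Hence $T=\infty$.

Finally, require also $2\ell N\eta<\Delta_0$. Choose any $s_0$ and $z_i(0)$, and apply Lemma A.2 at $t=0$ to $f_i=F_i(0,s_0,z_i(0))$. The resulting vector $y$ has $|y_i|\le N\eta$. The initial outputs $s_0\mathbf 1+y$ therefore give $\operatorname{osc}\dot y(0)\le2\ell N\eta<\Delta_0$, and the strict inequality persists for nearby states. □

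## C Proof of Lemma 1

(a) Let $U:=U_{2n}$. By (3), $p_n(U)\ge nU$ and $\mu^{-1}(p_{k+1}(U))\ge\gamma\mu^{-1}(p_k(U))$ for $k<2n$. Hence

$$1>\mu^{-1}(p_{2n}(U))\ge\gamma^n\mu^{-1}(nU),$$

so $U_{2n}<\mu(\gamma^{-n})/n$. Take $k=2n$ in (4), and note that $N-1-2n\ge2n$.

(b) By (A.1), the iterates of $A$ satisfy $A^k(q)+q'\le A^k(q+q')$. If $p_k(U)\le A^{k-1}(kU)$, then

$$p_{k+1}(U)\le U+A^k(kU)\le A^k((k+1)U).$$

This proves the bound on $p_k$ by induction. If $U<\mu(\gamma^{-k})/k$, the bound gives $p_k(U)<q^*$. Thus $U_k\ge\mu(\gamma^{-k})/k\ge\mu(\gamma^{-N})/N$ for $k\le N$.

(c) Here $q^*=1/\varepsilon$ and $A=\gamma A_0$, where $A_0(q):=q/(1-\varepsilon q)$ for $q<q^*$ and $A_0(q):=\infty$ otherwise. Let $p_k^0$ be defined by (3) with $A_0$ in place of $A$. Fix $K$ and put $\vartheta:=\pi/(2K+1)$, so that $\varepsilon V_K=2-2\cos\vartheta$.

While they are positive, the numbers $x_k:=1-\varepsilon p_k^0(V_K)$ obey $x_{k+1}=2\cos\vartheta-1/x_k$, with $x_0=1$. Therefore

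$$x_k=\frac{\cos\big((k+\tfrac12)\vartheta\big)}{\cos\big((k-\tfrac12)\vartheta\big)},\qquad0\le k\le K.$$

In particular $x_K=0$, that is, $p_K^0(V_K)=q^*$.

Since $A\ge A_0$, we have $p_K\ge p_K^0$, and so $U_K\le V_K$. Since $cA_0(q)\le A_0(cq)$ for $c\ge1$, we also have, for $k<K$,

$$\gamma^{K-k-1}p_{k+1}(U)\le\gamma^KU+A_0\big(\gamma^{K-k}p_k(U)\big).$$

Induction gives $p_K(U)\le p_K^0(\gamma^KU)$, and so $U_K\ge\gamma^{-K}V_K$.

As a function of a real variable $k\ge1$, $V_k$ is decreasing and convex. Convexity gives $V_k+V_{N-1-k}\ge2V_{(N-1)/2}$, which yields the lower bound on $\Delta_N^*$. The choice $k=\lfloor(N-1)/2\rfloor$ in (4) yields the upper bound. □

## D Proof of Lemma 2

Let $g:\mathbb R\to(0,1]$ be continuous, nonincreasing, equal to $1$ on $(-\infty,0]$, and integrable on $[0,\infty)$. Define an odd function $\mu$ by

$$\mu^{-1}(q):=\exp\Big(-\int_{\ln q}^\infty g(x)\,dx\Big),\qquad q>0.$$

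Then $\mu$ is linear near zero and satisfies Assumption 3. It is geometrically convex, because $r\mu'(r)/\mu(r)=1/g(\ln\mu(r))$. It remains to choose $g$ on $[0,\infty)$.

(a) Choose $1\le x_1<x_2<\dots\to\infty$ such that $N\varepsilon_N<2^{-j-3}$ whenever $2\ln N\ge x_j$. Put

$$g(x):=\min\Big\{1,\ e^{-x}+\sum_{j\ge1}\frac{2^{-j}}{x_j}e^{-x/x_j}\Big\}.$$

The series is at most $1$, so $g$ dominates each of its terms. If $x_j\le2\ln N<x_{j+1}$, then

$$\int_{2\ln N}^\infty g\ge2^{-j-1}e^{-1}>N\varepsilon_N\ge N\ln\gamma_N.$$

This says that $\mu^{-1}(N^2)<\gamma_N^{-N}$.

(b) Let $a$ be the piecewise linear function with $a(\ln N)=N\varepsilon_N$ that is constant on $[0,\ln3]$. It is nonincreasing. It is also integrable, since its integral over $[\ln N,\ln(N+1)]$ is at most $\varepsilon_N$.

By dominated convergence, there are $x_j\uparrow\infty$ with $a(x_j)\le2^{-j}$ and $\int_0^\infty\min\{a,a(x_j)\}\le2^{-j}$. The function

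$$\tilde a(x):=e^{-x}+\sum_{j\ge1}\min\{a(x),a(x_j)\}$$

is continuous, decreasing, and integrable. It satisfies $\tilde a\ge ja$ on $[x_j,\infty)$.

Put $g(x):=\min\{1,\tilde a(x/2)\}$. For each constant $C$ and all large $x$ we have $g(x+C)\ge\tilde a(x)$, so $g(x+C)/a(x)\to\infty$. Hence, for large $N$,

$$\ln\frac{\mu^{-1}(e^\kappa ND)}{\mu^{-1}(ND)}\ge\kappa\,g(\ln N+\ln D+\kappa)\ge N\varepsilon_N\ge N\ln\gamma_N.\qquad\square$$

## E Proof of Theorem 3

We treat the mismatch as a disturbance of the symmetric system. The following lemma bounds the resulting gradient with only a logarithmic dependence on the condition number. It combines an energy estimate for convex gradient flows, in the spirit of [14], with a level-set argument of John–Nirenberg type [15]. Norms are Euclidean.

**Lemma E.1.** *Let $\Phi\ge0$ be $C^2$ on an open convex set containing $0$, with $\Phi(0)=0$ and $\nabla^2\Phi\ge mI$, $m>0$. Let $x'=-\nabla\Phi(x)+d$ almost everywhere. Suppose that $\|d\|\le G$ and $\|\nabla\Phi(x(0))\|\le G$ for some $G>0$, and that $\nabla^2\Phi\le LI$ along the solution. Then, at all times,*

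$$\|\nabla\Phi(x)\|^2\le G^2\big(2+\ln(L/m)\big).$$

**Proof.** Put $\xi:=\nabla\Phi(x)$ and $h:=\|\xi\|^2$. For $\tau_0\le\tau_1$, convexity gives

$$\begin{aligned}0&\le\Phi(x(\tau_1))-\Phi(x(\tau_0))-\xi(\tau_0)^\top\big(x(\tau_1)-x(\tau_0)\big)\\&=\int_{\tau_0}^{\tau_1}(\xi-\xi(\tau_0))^\top(d-\xi).\end{aligned}$$

Twice the integrand equals $\|d\|^2-\|d-\xi+\xi(\tau_0)\|^2-h+h(\tau_0)$. Therefore

$$\int_{\tau_0}^{\tau_1}\big(h-h(\tau_0)\big)\le G^2(\tau_1-\tau_0).\tag{E.1}$$

Next, $(\Phi(x))'\le(G^2-h)/2$, and strong convexity gives $h\ge2m\Phi(x)$. Hence $\Phi(x)\le G^2/(2m)$ at all times, and

$$\int_{\tau_0}^{\tau_1}(h-G^2)\le G^2/m.\tag{E.2}$$

Finally,

$$h'=2\xi^\top\nabla^2\Phi\,(d-\xi)\le\tfrac12d^\top\nabla^2\Phi\,d\le\tfrac12LG^2.\tag{E.3}$$

Fix $\tau_1$ with $H:=h(\tau_1)>2G^2$. For $\lambda\in[G^2,H)$, let $\tau_1-T(\lambda)$ be the last time before $\tau_1$ at which $h=\lambda$. Then $h>\lambda$ on $(\tau_1-T(\lambda),\tau_1]$, and $T$ is nonincreasing. The layer-cake formula gives

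$$J(\lambda):=\int_\lambda^HT(\lambda')\,d\lambda'\le\int_{\tau_1-T(\lambda)}^{\tau_1}(h-\lambda).$$

By (E.1), $J\le G^2T=-G^2\,dJ/d\lambda$ almost everywhere. By (E.2), $J(G^2)\le G^2/m$. Thus

$$J(H-G^2)\le\frac{G^2}m\,e^{2-H/G^2}.$$

By (E.3), $T(\lambda)\ge2(H-\lambda)/(LG^2)$, so $J(H-G^2)\ge G^2/L$. Comparing the two bounds proves the lemma. □

To prove the theorem, put $M:=bN\ge3$ and $Q:=2M\sqrt{\ln M}$. Then $Q\ge6$ and $1+Q\le M^2$. Let $x:=\Pi y/\psi$, and define on $\mathbf 1^\perp$

$$\Phi(x):=\sum_{\text{edges }\{i,j\}}\int_0^{x_j-x_i}\mu(r)\,dr,$$

on the set where $|x_j-x_i|<1$ for all edges. Then $\bar u=-\nabla\Phi(x)$. In the time $\tau=\int_0^tdt'/\psi(t')$,

$$x'=-\nabla\Phi(x)+d,\qquad d:=\Pi(F+u-\bar u)-\dot\psi\,x.$$

Let $[0,T)$ be the largest $t$-interval on which the solution exists, $x$ lies in the domain of $\Phi$, and $\|\bar u\|<2Q/\sqrt N$. It is nonempty, because $\|\bar u(0)\|\le b\sqrt N$. The following estimates hold on this interval.

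Sort the outputs, and consider a cut between lower and higher ones. The nominal pulls $q_{ij}:=\mu(|x_j-x_i|)$ on the crossing edges add up to the sum of the $\bar u_i$ below the cut. This sum is at most $\frac12\|\bar u\|_1\le Q$. So the upward nominal pulls on any agent total at most $Q$, and so do the downward ones.

From $\psi\le\psi_{ij}\le\gamma\psi$ we obtain

$$0\le q_{ij}-\mu(|r_{ij}|)\le q_{ij}-\frac{q_{ij}}{1+\varepsilon(1+q_{ij})}\le\varepsilon(1+Q)q_{ij}.$$

Upward and downward pulls enter $u_i$ with opposite signs. Together with (5), this gives

$$|r_{ij}|\le\frac Q{1+Q},\qquad|u_i|\le Q,\qquad|u_i-\bar u_i|\le\varepsilon Q(1+Q)\le\tfrac76\varepsilon Q^2\le\frac b2.$$

Also $\|\Pi F\|\le\sqrt N\Delta/2$ and $\|x\|\le\sqrt Nd_{\mathcal G}/2$. Hence $\|d\|\le G:=b\sqrt N$.

The Hessian of $\Phi$ is the Laplacian with edge weights $(1+q_{ij})^2\ge1$. Along the solution it is at most $L:=N(1+Q)^2$. On the whole domain it is at least $m:=N^{-2}$, because every $\xi\in\mathbf 1^\perp$ satisfies

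$$\|\xi\|^2\le N(\operatorname{osc}\xi)^2\le N^2\sum_{\text{edges }\{i,j\}}(\xi_i-\xi_j)^2.$$

Since $L/m\le M^7$ and $\ln M>1$, Lemma E.1 gives

$$\|\bar u\|\le b\sqrt{N(2+7\ln M)}\le3b\sqrt{N\ln M}=\frac34\cdot\frac{2Q}{\sqrt N}.$$

All conditions defining $T$ thus hold with a fixed margin. Hence $T=\infty$, and $|u_i|\le Q$ at all times. □
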